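# Labeling Data-Centric Queries Faster than Sampling, with a Matching Lower Bound for Paged Indexes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Supervised selectivity models are often trained on *data-centric* queries, which are grown around random rows of a table. Sampling gives an approximate label for a query with selectivity fraction $\sigma$ after testing about $1/\sigma$ rows. We show that this cost can be reduced polynomially on every table.

Suppose that predicates are drawn independently across attributes by a rule that treats all matching values alike, and that the number of attributes and the domain sizes are polylogarithmic in $1/\sigma$. After linear preprocessing of the sample, a pruned trie search labels all but any fixed fraction of queries in time $\sigma^{-\theta+o(1)}$. The exponent $\theta$ is an entropy ratio of the rule, and equals $\ln k/\ln a$ for IN lists of $k$ out of $a$ values. For a fixed number of attributes with arbitrary domains, the IN-list exponent holds up to the query length and logarithmic factors, even when range predicates are added.

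For every fixed rule with $0<\theta<1$, we prove that $\theta$ is optimal among near-linear-space indexes that select pages using an arbitrary sublinear-size directory. Such indexes must read almost linearly many pages to retrieve all matching rows, so the saving depends on the labels being approximate.

## 1. INTRODUCTION

A query optimizer needs fast and accurate selectivity estimates. Small regression models can provide them, but each model must be trained on thousands of labeled queries. Dutt, Wang, Narasayya and Chaudhuri [13] identify the computation of these labels as the main construction cost.

### 1.1 Approximate labels for data-centric queries

The *ApproxLabel* procedure of [13] evaluates a query on a random sample, and doubles the sample until the label has small q-error. Proposition 1 of [13] states that this costs at most twice as much as using the smallest sufficient sample. For $m$ queries with selectivity fraction $\sigma$, the total is of order $m/\sigma$ row tests.

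The training queries in [13] have a feature that *ApproxLabel* does not use. To avoid empty results, each query is built by adding ranges and IN lists around a randomly chosen *seed* row. We ask how much cheaper labels become when queries are generated in this way.

### 1.2 Contributions

We study *symmetric* generators, which draw one predicate per attribute independently, and produce a given predicate equally often from every value that satisfies it. If $X$ is a seed value and $Q$ is its predicate, the cost is governed by the largest possible ratio $\theta=H(X\mid Q)/H(X)$.

| Predicate on an attribute | Exponent $\theta$ |
|---|---|
| Seed value and $k-1$ uniformly random others, out of $a$ | $\ln k/\ln a$ |
| Equality, omitted with probability $\rho$ | $\rho$ |
| Range of $w$ values, placed uniformly around the seed | $1-1/w$ |

**Faster labels on every table.** With polylogarithmically many attributes and values, the cost of $m$ labels falls from $m/\sigma$ to $\sigma^{-1-o(1)}+m\sigma^{-\theta-o(1)}$ (Theorem 1). Each label may fail with a small fixed probability. For lists of 4 out of 100 values, $\theta\approx0.30$.

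**Few attributes with large domains.** For a fixed number of attributes, the IN-list exponent holds for all domain sizes, up to the query length and logarithmic factors. Centered or uniformly placed ranges then add only logarithmic factors (Theorem 2).

**A matching lower bound.** When $0<\theta<1$, no *paged labeler* has a smaller exponent (Theorem 3). This model allows any data-dependent layout of near-linear size, and any directory of sublinear size. The directory may contain a learned model. Hence labeling with an intermediate model of that size, as suggested in [13], does not improve the worst-case exponent.

**The role of approximation.** For a fixed generator with $0<\theta<1$, a paged labeler that must retrieve every matching row has exponent 1, even on data-centric queries (Theorem 4).

**Organization.** Section 2 reviews existing methods and Section 3 defines the problem. Section 4 gives the algorithm and Section 5 the lower bounds. Sections 6 and 7 discuss related work and conclude. The paper is theoretical and reports no experiments.

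## 2. BACKGROUND

### 2.1 Sampling

Adaptive sampling [16] works for all tables and predicates. If a single query is only evaluated on independent random rows, then $\Omega(1/\sigma)$ evaluations are necessary [11]. A polynomial improvement must therefore use the structure of the queries.

### 2.2 Indexes

Conjunctions of IN lists include partial match queries. For random data, or for queries drawn independently of the data, polynomial savings are classical [14, 18]. These analyses do not cover our setting, where the table is arbitrary and the queries follow its correlations.

For arbitrary data and queries, Chan [9] obtains query time $n^{1-1/O(c\log c)}$ on $n$ rows in dimension $c\log n$. Andoni, Jiang and Weinstein [4] obtain $n^{1-1/\Theta(c\log^2c)}$ with $c\log n$ wildcards and space $n^{1.1}$. Both exponents tend to 1 as $c$ grows. Under the Strong Exponential Time Hypothesis this is unavoidable with polynomial preprocessing (see [4]). Our exponent does not depend on the number of attributes.

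## 3. PROBLEM DESCRIPTION

### 3.1 Notations

A table $T$ is a multiset of $N$ rows. It may be a base table or a materialized join. Except in Section 4.4, it has $d$ attributes, each with at most $a$ values, where $a\ge2$.

A query $q=(Q_1,\dots,Q_d)$ gives a set of allowed values for each attribute. Its length is $|q|=\sum_j|Q_j|$. We write $x\in q$ if row $x$ matches $q$. The number of matching rows is $act(q)$, and $\sigma(q)=act(q)/N$.

A *symmetric generator* for one attribute assigns weights $\pi(Q)\ge0$ to sets of values, with $\sum_{Q\ni x}\pi(Q)=1$ for every value $x$. From seed value $x$, it draws $Q\ni x$ with probability $\pi(Q)$.

A *data-centric query* picks a uniform seed row from $T$ and applies generator $\pi_j$ to attribute $j$, independently for each $j$. With $\pi(q)=\prod_j\pi_j(Q_j)$,

$$\Pr[q]=\pi(q)\,\sigma(q),\tag{1}$$

and given $q$, the seed is uniform among the matching rows. The description in [13] does not specify how lists and ranges are filled in around the seed. Independence and symmetry are our assumptions.

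### 3.2 Problem statement

A label has *q-error at most $\eta$* if it lies in $[act(q)/\eta,\ \eta\cdot act(q)]$. We want to preprocess $T$ so that a data-centric query receives such a label quickly, with probability at least $1-\delta$.

Like the sample limit in [13], a floor $\sigma_0$ lets us give up on queries with $\sigma(q)<\sigma_0$. Taking $\sigma_0=1/N$ excludes no query. Drawing a row, an arithmetic operation and a hash lookup each take unit time.

### 3.3 The exponent of a generator

Let a seed value $X$ have distribution $p$. By symmetry, its posterior given $Q$ is $p$ restricted to $Q$ and normalized. Thus

$$H(X\mid Q)=\mathbb E\ln\frac{p(Q)}{p(X)}.\tag{2}$$

The *exponent* of the generator is

$$\theta(\pi)=\sup_{p:\,H(X)>0}\frac{H(X\mid Q)}{H(X)}.$$

**PROPOSITION 1.** *Let the domain be $\{1,\dots,a\}$, and let $k$ and $w$ be random and independent of the seed. A uniform $k$-subset containing the seed has exponent $\mathbb E[\ln k]/\ln a$. A uniform interval of $w$ integers containing the seed, clipped to the domain, has exponent $1-\mathbb E[1/w]$.*

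PROOF. Expression (2) is linear in the generator. It therefore suffices to treat fixed $k$ and $w$, provided the extremal $p$ does not depend on them.

For lists, Theorem 1.1 of Bristiel and Caputo [8], in our notation, states that for every $p$,

$$\ln k-H(X\mid Q)\ \ge\ \frac{\ln k}{\ln a}\,\big(\ln a-H(X)\big).$$

This rearranges to $H(X\mid Q)\le\frac{\ln k}{\ln a}H(X)$. Equality holds for uniform $p$.

For ranges, consider the $w$ partitions of the integers into intervals of length $w$. Let $C_s$ be the interval containing $X$ in partition $s$. The generator returns $C_s$ for a uniform $s$, and $C_1,\dots,C_w$ together determine $X$. Hence

$$H(X\mid Q)=H(X)-\frac1w\sum_sH(C_s)\le\Big(1-\frac1w\Big)H(X).$$

Equality holds for $X$ uniform on $\{1,2\}$, since exactly one partition separates these values. □

An equality predicate that is sometimes omitted is the case $k\in\{1,a\}$.

## 4. EFFICIENT LABEL GENERATION

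### 4.1 Proposed Algorithm: TrieLabel

We store a sample $S$ in a trie, using any fixed order of the attributes. Each prefix $v$ stores the number $\mathrm{cnt}(v)$ of sample rows that extend it.

A query assigns weights to its matching prefixes. The root has weight 1. For $v$ of length $j-1$ and a child $vx$ with $x\in Q_j$,

$$\omega(vx)=\omega(v)\,\frac{\mathrm{cnt}(vx)}{\sum_{y\in Q_j}\mathrm{cnt}(vy)}.$$

The *search with budget $B$* visits the matching prefixes of weight at least $1/B$, and returns the total count of the leaves it reaches. Weights do not increase along a path, and they sum to at most 1 over any antichain. So the search visits at most $B$ nodes per depth and takes time $O(B|q|)$. It *misses* a matching row $y$ exactly when $\omega(y)<1/B$.

> **Algorithm 1** *TrieLabel*
>
> **Inputs:** $1<\eta\le2$, $0<\delta<1$, floor $\sigma_0$, budgets $B_i$
>
> 1. Set $\gamma=1-1/\eta$ and $h=\lceil18\gamma^{-2}\ln(24/\delta)\rceil$.
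> 2. **Preprocessing:** for each $i\ge0$ with $2^i<4h/\sigma_0$, draw a sample $S_i$ of $2^i$ independent uniform rows and build its trie.
> 3. **Labeling $q$:** for $i=0,1,\dots$, let $C_i$ be the result of searching $S_i$ with budget $B_i$.
> 4. Stop when $C_i\ge h$ or the last sample is reached. Return $NC_i/2^i$.

All queries share the samples. The analysis first shows that the search rarely misses the seed of a query seeded in the sample. It then uses symmetry to control all matching rows of a query seeded in the table.

### 4.2 Choosing the budget

Fix any multiset $S$ of $t$ rows. Draw $X$ uniformly from $S$, and generate $q$ from $X$. Let $p_j$ be the distribution of $X_j$ given $X_1,\dots,X_{j-1}$. For $\theta\in[0,1]$, put

$$s_j=\ln\frac1{p_j(X_j)},\qquad Y_j=\ln\frac{p_j(Q_j)}{p_j(X_j)}-\theta s_j.$$

Then $|Y_j|\le s_j$ and $\sum_js_j\le\ln t$. Moreover,

$$\ln\frac1{\omega(X)}=\sum_jY_j+\theta\sum_js_j.\tag{3}$$

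Write $\mathbb E_j$ for expectation given $(X_i,Q_i)_{i<j}$. Under this conditioning, $X_j$ has distribution $p_j$.

**LEMMA 1.** *Suppose every generator has exponent at most $\theta$. For $0<\beta<1$, let $\Lambda=\ln(2ad/\beta)$, $L=\ln(4/\beta)$ and*

$$B(t,\beta)=t^\theta\exp\big(2\sqrt{\Lambda L\ln t}+2\Lambda L\big).$$

*The search with this budget misses $X$ with probability at most $\beta$.*

PROOF. By (2) and the definition of the exponent, $\mathbb E_jY_j\le0$. Since $\Lambda>1$ and $se^{-s}$ decreases for $s\ge1$,

$$\mathbb E_j\big[Y_j\mathbf 1_{s_j\le\Lambda}\big]\le\mathbb E_j\big[s_j\mathbf 1_{s_j>\Lambda}\big]\le a\Lambda e^{-\Lambda}=\frac{\beta\Lambda}{2d}.$$

Define $\lambda$ by $1/\lambda=2\Lambda+\sqrt{\Lambda\ln t/L}$, and let

$$V_j=\exp(\lambda Y_j-\lambda^2\Lambda s_j)\,\mathbf 1_{s_j\le\Lambda}.$$

When $s_j\le\Lambda$, we have $|\lambda Y_j|\le1/2$ and $Y_j^2\le\Lambda s_j$. The inequality $e^{y-y^2}\le1+y$ for $y\ge-1/2$ gives $V_j\le(1+\lambda Y_j)\mathbf 1_{s_j\le\Lambda}$. Therefore $\mathbb E_jV_j\le1+1/(4d)$, and $\mathbb E\prod_jV_j<2$.

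By Markov's inequality, $\prod_jV_j\ge4/\beta$ has probability at most $\beta/2$. Some $s_j$ exceeds $\Lambda$ with probability at most $dae^{-\Lambda}=\beta/2$. Outside these two events,

$$\sum_jY_j\le\lambda\Lambda\ln t+L/\lambda\le2\sqrt{\Lambda L\ln t}+2\Lambda L.$$

Now apply (3). □

### 4.3 From the seed to all matching rows

**LEMMA 2.** *Suppose that for queries seeded in $S$, the search misses the seed with probability at most $\beta$. Let $q$ be seeded in $T$. For every $\tau$, the probability that $\sigma(q)\le\tau$ and some matching row of $S$ is missed is at most $\tau t\beta$.*

PROOF. By (1) and a union bound, the probability is at most

$$\tau\sum_{y\in S}\ \sum_{q\ni y}\pi(q)\,\mathbf 1[\text{the search for }q\text{ misses }y].$$

The inner sum is the probability of missing $y$ when $y$ is the seed. The double sum is therefore at most $t\beta$. □

Sampling stops when $t\sigma(q)$ reaches a constant. Up to that point, Lemma 2 says that the pruned search usually returns exactly the count that a scan would return. We set

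$$\beta_i=\frac{\delta}{8h(i+1)(i+2)},\qquad B_i=B(2^i,\beta_i).$$

**THEOREM 1.** *Fix $\eta$ and $\delta$. Consider any table and any symmetric generators of exponent at most $\theta$. TrieLabel uses $O(d/\sigma_0)$ space and preprocessing time. With probability at least $1-\delta$ over the samples and a data-centric query $q$, either $\sigma=\sigma(q)$ is below $\sigma_0$, or the algorithm returns a label of q-error at most $\eta$ in time*

$$|q|\,\sigma^{-\theta}\exp\Big(O\big(\sqrt{\ell\,\Gamma}+\Gamma\big)\Big),\qquad \ell=3+\ln\frac1\sigma,\quad\Gamma=\ln(ad\ell)\ln\ell.$$

*This is $\sigma^{-\theta+o(1)}$ when $a$ and $d$ are polylogarithmic in $1/\sigma$. No query takes longer than the same bound evaluated at $\sigma_0$.*

PROOF. Fix $q$ with $\sigma\ge\sigma_0$, and first suppose that each sample is scanned in full. Then $C_i$ is binomial with mean $\lambda_i=2^i\sigma$.

If $\lambda_i\le h/6$, then $\Pr[C_i\ge h]\le(e\lambda_i/h)^h$. These bounds sum to at most $2\cdot2^{-h}$.

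At most five levels have $h/6<\lambda_i<4h$. At each of them, the Chernoff bound gives

$$\Pr\big[|C_i-\lambda_i|>\gamma\lambda_i\big]\le2e^{-\gamma^2h/18}.$$

One of these levels has $2h\le\lambda_i<4h$, and its sample was built. An accurate count at that level is at least $h$, because $\gamma\le1/2$.

So, except with probability $12e^{-\gamma^2h/18}\le\delta/2$, the procedure stops at a level with $\lambda_i<4h$ and has relative error at most $\gamma$. This implies q-error at most $\eta$.

Now condition on the samples, and apply Lemmas 1 and 2 at level $i$ with $\tau=4h/2^i$. The probability that pruning changes the count at some level with $\lambda_i<4h$ is at most $\sum_i4h\beta_i\le\delta/2$.

The time is $O(|q|\sum_iB_i)$, summed over the levels used. There are $O(\ell)$ such levels, and at each one $2^i=O(1/\sigma)$ and $\Lambda L=O(\Gamma)$. Summing over all levels gives the bound at $\sigma_0$. The samples contain $O(1/\sigma_0)$ rows in total. □

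### 4.4 Few attributes with large domains

The queries in [13] have at most ten predicates, but their domains can be large. For IN lists, we can remove the dependence of the budget on the domain size.

**LEMMA 3.** *Suppose attribute $j$ has $a_j$ values and uses uniform lists of length $k_j\le a_j^\theta$. In the setting of Section 4.2, $\mathbb E[1/\omega(X)]\le2^dt^\theta$.*

PROOF. Each value other than the seed enters the list with probability at most $k_j/a_j$. By concavity, $\sum_xp_j(x)^\theta\le a_j^{1-\theta}$. Hence

$$\mathbb E_je^{Y_j}\le\sum_xp_j(x)^\theta\Big(p_j(x)+\frac{k_j}{a_j}\Big)\le1+k_ja_j^{-\theta}\le2.$$

Iterate over $j$ and use (3). □

**THEOREM 2.** *Fix $\eta,\delta,d$ and $r$. Consider any table with $d$ categorical attributes, queried as in Lemma 3, and $r$ real attributes. The real attributes receive closed ranges that are either all centered on the seed, or placed independently and uniformly around it. Lengths and widths may be random, independently of the seed. Let $|q|=r+\sum_jk_j$.*

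*Then the guarantee of Theorem 1 holds with labeling time $O(|q|\,\sigma^{-\theta}\ell^{2r+3})$, and with space and preprocessing time $O(\sigma_0^{-1}\log^r(2/\sigma_0))$.*

PROOF. Condition on the lengths and widths, and let $t=2^i$. Build a range tree [7] on the real attributes of $S_i$. Every row lies in at most $(i+1)^r$ canonical subsets. The rows in any box form a disjoint union of $O((i+1)^r)$ canonical subsets, which can be found in that time.

Give each canonical subset a trie on the categorical attributes. Add up the results of searching the relevant tries with budget

$$B_i=2^{d+r}(i+1)^rt^\theta/\beta_i.$$

Let $Q$ denote the categorical part of a query. Call $(y,Q)$ *bad* if $y\in S_i$ satisfies $Q$ but is missed in some trie that contains it. Lemma 3 and Markov's inequality, applied to each canonical subset, give

$$\sum_{(y,Q)\text{ bad}}\pi(Q)\le t(i+1)^r\,\frac{2^dt^\theta}{B_i}=2^{-r}t\beta_i.\tag{4}$$

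We claim that for fixed $y$ and $Q$,

$$\Pr\big[q\text{ has categorical part }Q,\ y\in q,\ \sigma(q)\le\tau\big]\le2^r\tau\,\pi(Q).\tag{5}$$

For uniform placement, the position of the box has density $\pi(Q)\sigma(q)/V$, where $V$ is its volume. The positions covering $y$ have volume $V$, which proves (5).

For centered ranges, consider the seeds that satisfy $Q$, whose box contains $y$, and whose query has $\sigma(q)\le\tau$. They lie in the box centered at $y$. Split this box into $2^r$ orthants. Two seeds in one orthant lie in each other's boxes. So all such seeds in an orthant match a single query with $\sigma(q)\le\tau$, and form at most a $\tau$ fraction of $T$. Each produces $Q$ with probability $\pi(Q)$, which again proves (5).

Together, (4) and (5) give the bound $\tau t\beta_i$ of Lemma 2. The proof of Theorem 1 now applies. Level $i$ takes time $O(|q|\,2^{i\theta}(i+1)^{2r+2})$ to search, and $O(2^i(i+1)^r)$ time and space to build. □

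## 5. LOWER BOUNDS

### 5.1 Paged labelers

A *record* is a distinct row of the table together with its multiplicity. An *$(n,c)$-paged labeler* stores two things, both of which may depend arbitrarily on the table:

1. A directory of $\lfloor cn\rfloor$ bits.
2. At most $n^{1+c}$ pages, each holding at most $n^c$ records. Records may be repeated, up to $n^{1+c}$ copies in total.

From the query and the directory, the labeler chooses at most $R$ pages to read. Its label is any function of the query, the directory and the matching records read. Computation and shared randomness are free.

The model covers near-linear-size search trees with polylogarithmic depth and node size, when pruning at a node depends on the query and the path to that node. The top of the tree is the directory, and the small subtrees are the pages. The model excludes algorithms that decode information from nonmatching records.

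The model also contains our method. Take a fixed generator and a table with $O(n)$ rows and polylogarithmically many attributes. Sort its records into pages. Put the trie nodes with more than $n^c$ records, and their children, in the directory. This takes $n^{1-c+o(1)}$ bits. A search with budget $B(N,\beta)$ reaches at most that many frontier nodes, each spanning at most two pages.

By Lemma 1 and the uniformity of the seed, the expected fraction of matching rows left unread is at most $\beta$. Counting the matching rows read therefore gives q-error at most $\eta$, except with probability $\beta/(1-1/\eta)$. Thus $R=n^{\theta+o(1)}$ pages suffice.

### 5.2 A condition under which rows are not found

Let $P$ be a distribution on rows and $G$ a distribution on queries. For each row $x$, let $K(\cdot\mid x)$ be a distribution on queries. We say that $(P,K,G)$ *spreads to $g$* if, for every row set $A$ and query set $F$,

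$$P(A)\ge n^{-1-2c}\ \text{ and }\ \min_{x\in A}K(F\mid x)\ge n^{-3c}\quad\Longrightarrow\quad G(F)\ge g.\tag{6}$$

**LEMMA 4.** *Fix $0<c\le\varepsilon^2$. Suppose $(P,K,G)$ spreads to $g$, and independent rows $x_1,\dots,x_n\sim P$ are distinct with probability $1-o(1)$. Consider a deterministic $(n,c)$-paged labeler with $R\le gn^{1-2c}$. With probability $1-o(1)$, for every directory and every filling of the pages,*

$$\frac1n\sum_iK\big(\{q:x_i\text{ is read}\}\mid x_i\big)\le\varepsilon+o(1).$$

PROOF. Fix a directory. Let $F_v$ be the set of queries that read page $v$. Then $\sum_vG(F_v)\le R$. Call $v$ *popular* if $G(F_v)\ge g$. There are at most $n^{1-2c}$ popular pages, and they hold at most $n^{1-c}$ records.

For every other page, (6) shows that $A_v=\{x:K(F_v\mid x)\ge n^{-3c}\}$ has $P(A_v)<n^{-1-2c}$. The union $A$ of these sets has $P(A)\le n^{-c}$, and it depends only on the directory.

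By Hoeffding's inequality, more than $(\varepsilon+n^{-c})n$ of the rows lie in $A$ with probability at most $e^{-2\varepsilon^2n}$. This remains $o(1)$ after a union bound over the at most $2^{cn}$ directories.

At most $n^{1-c}$ records are stored on more than $n^{2c}$ pages. Any other row that is outside $A$ and on no popular page is read with probability at most $n^{2c}n^{-3c}=o(1)$. □

### 5.3 The exponent is optimal

The key observation is that a distribution on which the trie does worst also satisfies a strong data processing inequality. That inequality constrains every layout. Write $\nu K$ for the distribution of the predicate or query when the seed has distribution $\nu$, and write $D$ for relative entropy.

**LEMMA 5.** *Let a generator have exponent $\theta$, and let $0<\theta'<\theta$. There is a distribution $p$, not a point mass, such that for every $d$ and every distribution $\nu$ on the support of $P=p^d$,*

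$$D(\nu K\,\|\,PK)\le(1-\theta')\,D(\nu\,\|\,P).$$

PROOF. First let $d=1$. Choose $p$ to minimize the continuous function

$$\Phi(\nu)=\theta'H(\nu)-H_\nu(X\mid Q)=H(\nu K)-(1-\theta')H(\nu)-H_\nu(Q\mid X).$$

Since $\theta'<\theta$, the minimum is negative, so $p$ is not a point mass. The derivative of $\Phi$ at $p$ vanishes along the face of the simplex spanned by the support of $p$.

The term $H_\nu(Q\mid X)$ is linear in $\nu$. Entropy equals its tangent at $p$ minus $D(\cdot\,\|\,p)$, and likewise at $pK$. Hence, on this face,

$$0\le\Phi(\nu)-\Phi(p)=(1-\theta')D(\nu\|p)-D(\nu K\|pK).$$

For general $d$, let $\nu_j$ be the distribution of $X_j$ given $X_{<j}$. The distribution of $Q_j$ given $Q_{<j}$ is a conditional average of $\nu_jK$. The chain rule and convexity give

$$D(\nu K\|PK)\le\sum_j\mathbb E\,D(\nu_jK\|pK)\le(1-\theta')\sum_j\mathbb E\,D(\nu_j\|p)=(1-\theta')D(\nu\|P).\qquad\square$$

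**THEOREM 3.** *Fix $0<\xi<\theta<1$ and $\eta\ge1$. Consider either of the following settings.*

*(a) One fixed symmetric generator of exponent $\theta$ is used on a suitable number $d=O(\log n)$ of attributes.*

*(b) The number $d$ is fixed. Each attribute has $a=\lceil n^{3/(d(1-\theta))}\rceil$ values and uses uniform lists of length $k=\lfloor a^\theta\rfloor$.*

*There is $c>0$ such that the following holds for all large $n$. For every $(n,c)$-paged labeler with $R\le n^{\theta-\xi}$, there is a table with $O(n)$ rows on which a data-centric query receives a label of q-error at most $\eta$ with probability below $0.6$.*

PROOF. We construct a random table that does not depend on the labeler. By averaging, we may assume that the labeler is deterministic.

*Choice of rows.* In case (a), take $p$ from Lemma 5 with $\theta'=\theta-\xi/8$. Let $\chi$ be the probability that a value drawn from $p$ satisfies an independent predicate drawn from $pK$. We have $\chi<1$, because $\chi=1$ would give $H(X\mid Q)=H(X)$ and so $\theta=1$. Set $d=\lceil3\ln n/\ln(1/\chi)\rceil$ and $P=p^d$.

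In case (b), let $P$ be uniform. In both cases, let $K$ be the query generator and $G=PK$. A row from $P$ matches an independent query from $G$ with probability at most $n^{-3}$. In particular, $n$ independent rows are distinct with probability $1-o(1)$.

We show that $(P,K,G)$ spreads to $g=n^{\theta-1-\xi/2}$ when $c$ is small. Let $A$ and $F$ satisfy the hypothesis of (6), and let $\nu=P(\cdot\mid A)$.

*Spreading in case (a).* We may restrict $A$ and $F$ to the supports of $P$ and $G$. Let $b=\lceil\sqrt{6cd\ln n}\rceil$. Let $F^+$ contain the queries that differ from some member of $F$ in at most $b$ predicates.

Given a seed $x\in A$, the predicates are independent. McDiarmid's inequality bounds each one-sided deviation of size $u$ in the distance to $F$ by $e^{-2u^2/d}$. That distance is zero with probability at least $n^{-3c}$, so its mean is at most $b/2$. Therefore $K(F^+\mid x)\ge1-n^{-3c}$.

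Data processing for the indicator of $F^+$, followed by Lemma 5, gives

$$(1-n^{-3c})\ln\frac1{G(F^+)}-\ln2\le D(\nu K\|G)\le(1-\theta')(1+2c)\ln n.$$

If $g_0$ is the least positive probability under $pK$, then

$$G(F^+)\le\binom db g_0^{-b}\,G(F)=n^{O(\sqrt c\,\ln(1/c))}\,G(F).$$

The implied constant does not depend on $c$. So $G(F)\ge g$ for small $c$ and large $n$.

*Spreading in case (b).* Build a trie on $A$ and draw $q\sim\nu K$. Given $q$, the seed is uniform on $A\cap q$, and the weights of these leaves sum to at most 1. By Cauchy–Schwarz, $\mathbb E[1/\omega(X)\mid q]\ge|A\cap q|$. Lemma 3 then gives $\mathbb E|A\cap q|\le2^d|A|^\theta$. Since $k\ge a^\theta/2$,

$$\sum_q\frac{(\nu K)(q)^2}{G(q)}=\Big(\frac ak\Big)^d\,\frac{\mathbb E|A\cap q|}{|A|}\le4^dP(A)^{\theta-1}.$$

Cauchy–Schwarz now gives $n^{-6c}\le(\nu K)(F)^2\le4^dP(A)^{\theta-1}G(F)$. Again $G(F)\ge g$ for small $c$ and large $n$.

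*The table.* Let $M=\lfloor\eta^2\rfloor+1$ and $\varepsilon=1/(20M)$. Decrease $c$ so that $c\le\xi/4$ and $c\le\varepsilon^2/M^2$.

Draw $x_1,\dots,x_n$ from $P$. Independently give $x_i$ multiplicity $\mu_i=M$ with probability $1/(M+1)$, and $\mu_i=1$ otherwise. Then $n\le N\le Mn$, and $N=(2M/(M+1)+o(1))n$ with probability $1-o(1)$.

A label can be accurate in only three ways. Each bound below holds with probability $1-o(1)$ over the table.

1. The query matches a record other than its seed. This has probability $o(1)$, by the choice of $P$.

2. The seed's record is read. Since $R\le gn^{1-2c}$, Lemma 4 bounds this probability by $M\varepsilon+o(1)$.

3. Neither occurs, and the label $f(q)$ returned when no matching record is read is within a factor $\eta$ of the seed's multiplicity.

For the third case, fix a directory, which fixes $f$. Let

$$u_i=\mu_i\,K\big(\{q:\mu_i/\eta\le f(q)\le\eta\mu_i\}\mid x_i\big).$$

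The $u_i$ are independent and lie in $[0,M]$. No label is within a factor $\eta$ of both 1 and $M$, so $\mathbb Eu_i\le M/(M+1)$. Hoeffding's inequality and a union bound give $\sum_iu_i\le(M/(M+1)+\varepsilon)n$ for all directories at once. The third case thus has probability at most $\sum_iu_i/N\le1/2+\varepsilon+o(1)$.

The total is at most $1/2+(M+1)\varepsilon+o(1)\le0.575+o(1)$. □

Every data-centric query on these tables has $\sigma(q)=\Omega(1/n)$. Case (a) therefore matches the exponent of Theorem 1. Case (b) matches that of Theorem 2 up to the query length, which is $n^{O(1/d)}$.

### 5.4 Exact labels

Computing an exact label by executing the query requires retrieving every matching record. Data-centric queries give no polynomial saving for this task.

**THEOREM 4.** *Fix a symmetric generator with $0<\theta<1$, and fix $\xi>0$. There are $c>0$ and $d=O(\log^3n)$ such that the following holds for all large $n$. For every $(n,c)$-paged labeler with $R\le n^{1-\xi}$, there is a table with $2n$ rows on which, with probability above $1/4$, a data-centric query has a matching record that is not read.*

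PROOF. Since $0<\theta<1$, there are two values, called 0 and 1, such that a predicate seeded at 0 contains 1 with probability $\rho\in(0,1)$. Let $u=\lfloor\ln n/\ln(1/\rho)\rfloor$, so that $1\le n\rho^u<1/\rho$.

Use $u$ groups of $u^2$ attributes. A *sparse row* has one 1 in each group and 0 elsewhere. Let $P$ be uniform on sparse rows. The table consists of $n$ independent sparse rows and $n$ copies of the zero row. There are $n^{\omega(1)}$ possible sparse rows, so the chosen ones are distinct with probability $1-o(1)$.

Let $G$ be the distribution of a query seeded at the zero row. Each sparse row matches it with probability $\rho^u$. Define $K(\cdot\mid x)=G(\cdot\mid x\in q)$.

We show that $(P,K,G)$ spreads to $n^{-7c}$. Take $A$ and $F$ as in (6), and let $\nu=P(\cdot\mid A)$. Let $J$ be the number of groups in which two independent rows from $\nu$ agree. Since $P(A)\ge n^{-2}$,

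$$\Pr[J\ge j]\le n^2\binom uj u^{-2j}\le n^2u^{-j}.$$

With $j_0=2\ln n/\ln u$, it follows for large $n$ that

$$\sum_q\frac{(\nu K)(q)^2}{G(q)}=\mathbb E\rho^{-J}\le\sum_{j=0}^u\rho^{-j}\min\{1,u^{j_0-j}\}\le(u+1)\rho^{-j_0}=n^{o(1)}.$$

Cauchy–Schwarz gives $G(F)\ge n^{-6c-o(1)}\ge n^{-7c}$.

Apply Lemma 4 with $\varepsilon=\rho/20$ and $c\le\min\{\varepsilon^2,\xi/9\}$. Under $G$, the probability that some matching sparse row is read is at most $n\rho^u(\varepsilon+o(1))\le0.05+o(1)$.

Let $\rho^uZ(q)$ be the fraction of all sparse rows that match $q$. By independence of the groups, $\mathbb EZ=1$ and $\mathbb EZ^2\le(1+1/(\rho u^2))^u\to1$. So $Z\to1$ in probability. Some sparse row of the table therefore matches with probability at least $\mathbb E[1-e^{-Z}]=1-1/e-o(1)$.

Half of all queries are seeded at the zero row. Averaged over the table, a matching record goes unread with probability at least $(1-1/e-0.05)/2-o(1)>1/4$. As before, averaging covers randomized labelers. □

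The difficult queries here have selectivity fraction at least $1/2$, so sampling labels them approximately with a constant number of rows.

## 6. RELATED WORK

The weight $\omega$ is the probability of a path under Knuth's random probing of a search tree [15], with the branching probabilities used for progressive sampling by Yang et al. [20]. Those methods sample paths, while we enumerate all paths above a threshold. Chatterjee and Diaconis [10] relate the cost of importance sampling to relative entropy, and Panigrahy [17] bounds the number of probed hash buckets by a conditional entropy. Lemma 1 follows the same principle. The orthant argument in Theorem 2 is a form of Stone's covering argument [19].

Rivest [18] and Flajolet and Puech [14] obtained polynomial partial match exponents in random models. Dubiner [12] gave an information-theoretic treatment of bucketing for independent coordinates. Our upper bounds apply to counting on arbitrary tables, and their cost depends on the selectivity of the query instead of the table size.

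Polynomial lower bounds for similarity search and partial match are known in the list-of-points model [1, 4, 5], where buckets are chosen independently of the data. We allow data dependence and limit its description length, an idea taken from Andoni and Razenshteyn [6]. The enlargement of $F$ in Theorem 3 is the blowing-up method of Ahlswede, Gács and Körner [2]. Lemma 5 uses the tangent characterization and tensorization of strong data processing constants [3].

## 7. CONCLUSION

Approximate labels and data-centric queries serve separate purposes in [13]. Under symmetric generators with $\theta<1$, together they allow polynomially faster labeling on every table with polylogarithmically many attributes and values. For a fixed generator, a trie with an arbitrary attribute order attains the best worst-case exponent of any paged labeler.

Our lower bounds do not cover unrestricted data structures, substantial polynomial replication of rows, or algebraic methods that process many queries at once. The best exponent in those settings remains open, as does the case of generators that correlate predicates across attributes.
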